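\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\dd}{\mathfrak{d}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\op}{\mathrm{op}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\rk}{rk}

\title{Penalty thresholds for constrained geodesics\\ in quantum optimal control}
\author{Claude}
\date{Autonomous unpublished manuscript}

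\begin{document}
\maketitle

\begin{abstract}
A velocity constraint in optimal control can be replaced by a penalty of size $q$. Lawrence, Wodecki, Aspman and Mare\v{c}ek showed that the penalised geodesics subconverge to constrained ones as $q\to\infty$. We ask how large $q$ must be in their motivating example, the exact synthesis of a gate in $SU(2^n)$ from local Hamiltonians. For every bracket-generating bundle spanned by Pauli strings, we bound the necessary penalty from below in terms of the growth vector. In two models this bound is sharp to leading order in the exponent, and the threshold is $q=e^{(\kappa_*+o(1))n^2}$. For the nearest-neighbour chain,
\[
\kappa_*=2\ln(4\sqrt{13}-12)+\tfrac{21-6\sqrt{13}}{4}\approx1.611,
\]
and for all-to-all $\ell$-local controls with $\ell\ge2$ fixed, $\kappa_*=(\ln4-\frac34)/(\ell-1)$. Give Pauli strings unit length and let $q=e^{\kappa n^2}$. If $0<\kappa<\kappa_*$, some targets have penalised distance at most $1$ and exponentially large constrained distance, and we determine the exponential rate of the largest gap. If $\kappa>\kappa_*$, the two distances differ by an exponentially small amount for every target.
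\end{abstract}

\section{Introduction}\label{sec:intro}

Let $\dd$ be a bracket-generating subspace of $\g=\mathfrak{su}(2^n)$, and let $U\in SU(2^n)$. The \emph{hard-constrained} problem of synthesising $U$ is
\begin{align}\label{eq:hard}
\begin{split}
&\min_A\int_0^1|A(t)|^2\,dt\\
\text{subject to }\;&\dot\gamma=A\gamma,\quad\gamma(0)=I,\quad\gamma(1)=U,\quad A(t)\in\dd.
\end{split}
\end{align}
Write $A=A^\parallel+A^\perp$ for the splitting along $\dd\oplus\dd^\perp$. The \emph{soft-constrained} problem with penalty $q\ge1$ is
\begin{align}\label{eq:soft}
\begin{split}
&\min_A\int_0^1\bigl(|A^\parallel(t)|^2+q\,|A^\perp(t)|^2\bigr)\,dt\\
\text{subject to }\;&\dot\gamma=A\gamma,\quad\gamma(0)=I,\quad\gamma(1)=U.
\end{split}
\end{align}
The optimal values are the squares of a sub-Riemannian distance $d_\infty(I,U)$ and a Riemannian distance $d_q(I,U)$.

Lawrence, Wodecki, Aspman and Mare\v{c}ek \cite{LWAM} proved, on any complete Riemannian manifold, that solutions of the soft problem subconverge in $H^1$ to solutions of the hard problem. They also proved that the optimal values converge and that the constraint violation $\int|A^\perp|^2$ is $O(1/q)$. Their work was motivated by \eqref{eq:hard} with two-local controls, and they note that it also covers interactions restricted to adjacent qubits \cite[Section 4.4]{LWAM}.

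These results hold for each fixed $n$. To use them one must choose $q$, and this choice depends on $n$. We therefore study the gap
\begin{equation}
\Delta_n(q)=\max_{U\in SU(2^n)}\bigl(d_\infty(I,U)-d_q(I,U)\bigr),
\end{equation}
in units in which Pauli strings have length one. The gap also limits the convergence of controls. For a target attaining the maximum, every optimal control of \eqref{eq:soft} is at $L^2$-distance at least $\Delta_n(q)$ from every feasible control of \eqref{eq:hard}.

The usual choice of $q$ is exponential in $n$ \cite{NDGD}. We show that this is far too small for exact synthesis. Let $N=4^n-1$, and let $N_1<N_2<\dots<N_s=N$ be the growth vector of $\dd$. The relevant scale is
\begin{equation}\label{eq:qstar}
q_*=\prod_{k=1}^{s}\Bigl(\frac{N}{N_k}\Bigr)^2 .
\end{equation}
The following heuristic explains this formula. A horizontal curve of length one, cut into pieces of length $\tau$, carries about $N_k/\tau$ parameters in brackets of length at most $k$. To reach all $N$ directions, the $k$th bracket must therefore be taken at a scale $\tau\lesssim N_k/N$. The resulting displacement is at most the product of these scales, which is $q_*^{-1/2}$.

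In Section \ref{sec:lower} we turn this into a lower bound, up to an explicit error factor, whenever $\dd$ is spanned by Pauli strings. In Section \ref{sec:threshold} we prove that the bound is sharp, up to a factor $e^{o(n^2)}$, for the nearest-neighbour chain and for all-to-all $\ell$-local controls with $\ell$ fixed. The threshold is $(5.007\ldots+o(1))^{n^2}$ for the chain and $(4e^{-3/4}+o(1))^{n^2}$ for two-local controls.

\section{Technical overview}

We begin with the notation, the two models, and the function that governs their thresholds.

\subsection{Setup}

A \emph{string} is a tensor product of $n$ letters from $\{I,X,Y,Z\}$, not all equal to $I$. A site is \emph{occupied} if its letter is not $I$, and the \emph{weight} $|P|$ is the number of occupied sites. The elements $e_P=-iP$ form an orthonormal basis of $\g$ for the norm $|\xi|^2=2^{-n}\operatorname{tr}(\xi^*\xi)$. This norm satisfies $|\xi|\le\norm{\xi}_\op\le2^{n/2}|\xi|$. For a set $\cA$ of strings, $\R^{\cA}$ denotes the span of the $e_P$ with $P\in\cA$.

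If $P$ and $Q$ commute, then $[e_Q,e_P]=0$. Otherwise
\begin{equation}\label{eq:bracket}
[e_Q,e_P]=\pm2e_{P'},\qquad[e_Q,e_{P'}]=\mp2e_P,\qquad P'\propto QP.
\end{equation}
Thus $\ad_{e_Q}$ is an integer matrix of norm $2$ whose square is diagonal.

If $\Sigma\in\{I,X,Y,Z\}^{\otimes n}$, then $\Ad_\Sigma$ is diagonal with entries $\pm1$. Distinct strings define distinct characters of $\Sigma$. Hence, for uniformly random $\Sigma$ and any linear map $T$ on $\g$,
\begin{equation}\label{eq:twirl}
\E\,\Ad_\Sigma T\Ad_\Sigma=\text{the diagonal part of }T.
\end{equation}

Let $\dd=\R^{\cS}$ for a set $\cS$ of strings. Put $\dd^1=\dd$, $\dd^{k+1}=\dd^k+[\dd,\dd^k]$, $N_k=\dim\dd^k$ and $N_0=0$. The \emph{step} $s$ is the first $k$ with $N_k=N$. Our two models are the following.
\begin{itemize}
\item In the \emph{chain}, $\cS$ consists of the strings supported on one site or on two consecutive sites.
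\item In the \emph{$\ell$-local model}, $\cS$ consists of the strings of weight at most $\ell$, where $\ell\ge2$ does not depend on $n$.
\end{itemize}

The distances $d_q$ and $d_\infty$ are right-invariant, and $d_1$ is bi-invariant. We have $d_q\le d_\infty$ and $d_q\le\sqrt q\,d_1$. The map $\exp:\g\to(SU(2^n),d_1)$ is $1$-Lipschitz, and it maps each ball about $0$ onto the ball of the same radius about $I$. We write $x_\pm=\max(\pm x,0)$.

\subsection{Summary of results}

We establish the following.
\begin{itemize}
\item For every bracket-generating set of strings, a ball of $d_\infty$ is covered by $2^{N/2}$ small sets, whose $d_1$-diameter is bounded in terms of the growth vector. This gives a lower bound on the penalty (Theorem \ref{thm:lower}).
\item In both models, a subspace of dimension $4^{n-o(n)}$ is spanned by a tree of iterated brackets with almost no redundancy (Proposition \ref{prop:ladder}).
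\item Such a tree gives a lower bound on the $d_1$-inradius of the balls of $d_\infty$ (Proposition \ref{prop:inradius}).
\item In both models the two bounds match. The gap $\Delta_n(e^{\kappa n^2})$ is exponentially large, at an explicit rate, for $0<\kappa<\kappa_*$, and exponentially small for $\kappa>\kappa_*$ (Theorem \ref{thm:main}).
\end{itemize}

\subsection{Heights and entropy}

The \emph{span} of a string is the smallest interval containing its occupied sites, and a \emph{hole} is an unoccupied site in the span. Define the \emph{height} $\phi(P)$ of a string, and a function $F$ on $(0,1]$, by
\begin{align*}
\text{chain:}\quad&\phi(P)=\#\text{span}+\#\text{holes}-1,&F(z)&=\bigl(\ln(3z+z^2)\bigr)_+,\\
\ell\text{-local:}\quad&\phi(P)=\frac{|P|-1}{\ell-1},&F(z)&=\ln\bigl(1+3z^{1/(\ell-1)}\bigr).
\end{align*}
In both cases $0\le\phi<2n$, and $\phi\le1$ on $\cS$. For $x,\lambda\ge0$ set
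\begin{equation}
H(x)=\inf_{0<z\le1}\bigl(F(z)-x\ln z\bigr),\qquad
S(\lambda)=\int_0^\infty\bigl(\ln4-H(x)-\lambda\bigr)_+\,dx,\qquad
\kappa_*=2S(0).
\end{equation}
The function $H$ is continuous, concave and nondecreasing, with $H(0)=0$ and $H(x)=\ln4$ for $x\ge F'(1)$. Hence $S$ is continuous, decreases strictly on $[0,\ln4]$, and vanishes from $\ln 4$ on.

\begin{lemma}\label{lem:height}
\begin{enumerate}
\item[\textup{(i)}] In both models, if $Q\in\cS$ in \eqref{eq:bracket}, then $\phi(P')\le\phi(P)+1$.
\item[\textup{(ii)}] In the chain, let $b=\phi(P)$. There are $Q_1,\dots,Q_b\in\cS$ supported in the span of $P$, and a one-qubit string $P_0$ at the leftmost site of that span, such that
\[
\ad_{e_{Q_b}}\cdots\ad_{e_{Q_1}}e_{P_0}=\pm2^be_P.
\]
In particular, both models are bracket-generating with $s\le2n$.
\item[\textup{(iii)}] In both models, $N_k\le\#\{P:\phi(P)\le k\}\le n^2e^{nH((k+1)/n)}$.
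\end{enumerate}
\end{lemma}

\begin{proof}
(i) Anticommuting strings have overlapping supports, which settles the $\ell$-local case. In the chain, $\phi=2\,\#\text{span}-|P|-1$. A bracket with $Q$ keeps the support, removes one site, or adds one site next to an occupied site. In each case $\phi$ increases by at most one.

(ii) Suppose $b>0$. If $P$ has a hole, let $i+1$ be the leftmost hole and put $\rho=X$. Otherwise let $i+1$ be the rightmost occupied site and let $\rho$ be its letter. In either case site $i$ is occupied. Let $Q=\sigma\otimes\rho$ on the sites $i,i+1$, where $\sigma$ anticommutes with the letter of $P$ at $i$. Then $Q$ anticommutes with $P$. The string $P'\propto QP$ has the same leftmost site as $P$ and has height $b-1$. Now use \eqref{eq:bracket} and induction. The last assertion follows because the $\ell$-local model contains the chain.

(iii) The first inequality follows from (i). For the second, we have $\sum_Pz^{\phi(P)}\le n^2z^{-1}e^{nF(z)}$. In the $\ell$-local model this is the binomial theorem. In the chain, the strings with a given span of $p$ sites contribute at most $z^{-1}(3z+z^2)^p$. Multiply by $z^{-k}$ and minimise over $z$.
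\end{proof}

\begin{lemma}\label{lem:constant}
We have $\kappa_*=2\ln(4\sqrt{13}-12)+\frac{21-6\sqrt{13}}4$ for the chain, and $\kappa_*=\frac{\ln4-3/4}{\ell-1}$ for the $\ell$-local model.
\end{lemma}

\begin{proof}
The function $x(z)=zF'(z)$ is nondecreasing, and $H'(x)=-\ln z$ at the minimising $z$. Thus $H'(x)=\int_0^1\mathbf 1_{x(z)>x}\,dz/z$ for almost every $x$, and
\[
\kappa_*=2\int_0^\infty xH'(x)\,dx=\int_0^1x(z)^2\,\frac{dz}z.
\]
In the $\ell$-local model this equals $\frac1{\ell-1}\int_0^19v(1+3v)^{-2}\,dv$, which is the stated value. In the chain, let $z_0=(\sqrt{13}-3)/2$, so that $z_0(3+z_0)=1$. Then
\[
\kappa_*=\int_{z_0}^1\frac{(3+2z)^2}{z(3+z)^2}\,dz
=\int_{z_0}^1\Bigl(\frac1z+\frac3{3+z}-\frac3{(3+z)^2}\Bigr)dz
=2\ln(8z_0)+\frac34-3z_0.\qedhere
\]
\end{proof}

\subsection{Related work}

For two-local controls, $d_q$ is the distance used by Nielsen, Dowling, Gu and Doherty \cite{NDGD}. They showed that, for exponentially large $q$, deleting $A^\perp$ changes the endpoint very little. We reuse this observation in the proof of Theorem \ref{thm:main}. Brown \cite{BrownEq} extended their comparison with circuits to many other penalties. Both works allow an error in the target, whereas \eqref{eq:hard} requires the target to be reached exactly.

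The closest earlier work is that of Brown, Freedman, Lin and Susskind \cite{BFLS}. They conjecture that all sufficiently large penalties give approximately the same long distances. They also propose that penalties exponential in $n$ suffice, and in particular that all $q\gg4^n$ give nearly the same distance between arbitrary unitaries. If this quantitative proposal is read on $SU(2^n)$ as a statement about exact distances between all pairs of points, Theorem \ref{thm:main} disproves it.

Lower bounds for the diameter were obtained by Brown \cite{BrownLB} and Fang \cite{Fang}. Liu and Zheng \cite{LiuZheng} showed that the diameter has the same exponential growth rate for $q=16^n$ as for $q=\infty$. The threshold found here is therefore not visible in that growth rate. For a fixed group, the regularity of $d_\infty$ as a measure of complexity is discussed in \cite{BS}, and quantitative comparisons between invariant distances appear in \cite{LNNR,LNT}. Our concern is the dependence on the dimension.

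Several of our tools are borrowed. Counting time-dependent local evolutions by cutting time at one scale goes back to \cite{NDGD,PQSV}; Section \ref{sec:lower} uses all scales together. Section \ref{sec:threshold} uses randomised projections as in \cite{SV}, the rescaling of Barthe and Forster \cite{Barthe,Forster}, controlled Pauli gates as in \cite{DCEL}, and a composition trick in the style of Suzuki \cite{Suzuki}. The ladders constructed there are modelled on successive refinement in source coding \cite{EC}.

\section{A lower bound on the penalty}\label{sec:lower}

In this section $\cS$ is an arbitrary bracket-generating set of strings. For $L\ge1$ put
\begin{equation}
\Xi(L)=\prod_{k\ge1}\max\Bigl(1,\frac N{LN_k}\Bigr),
\end{equation}
so that $q_*=\Xi(1)^2$.

\subsection{Weighted norms}

By \eqref{eq:bracket}, each $\dd^k$ is spanned by strings. Let $w(P)$ be the least $k$ with $e_P\in\dd^k$. For $0<\tau\le1$ and $\xi=\sum\xi_Pe_P$ define
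\[
\norm{\xi}_\tau=\sum_P|\xi_P|\,\tau^{-w(P)}.
\]
This norm dominates $\norm\xi_\op$. The Jacobi identity gives $[\dd^j,\dd^k]\subseteq\dd^{j+k}$, and hence
\begin{equation}\label{eq:banach}
\norm{[\xi,\zeta]}_\tau\le2\norm\xi_\tau\norm\zeta_\tau .
\end{equation}
Below, $\log$ is the principal matrix logarithm.

\begin{lemma}\label{lem:bch}
If $\dot\gamma=A\gamma$, $\gamma(0)=I$ and $\int_0^1\norm A_\tau\le\frac1{10}$, then $\log\gamma(1)\in\g$ and $\norm{\log\gamma(1)}_\tau\le2\int_0^1\norm A_\tau$. Moreover, on the ball $\norm\cdot_\tau\le\frac1{20}$ the product $\xi*\zeta=\log(e^\xi e^\zeta)$ satisfies
\[
\norm{\xi*\zeta-\xi'*\zeta'}_\tau\le4\norm{\xi-\xi'}_\tau+8\norm{\zeta-\zeta'}_\tau .
\]
\end{lemma}

\begin{proof}
Recall that $(\frac d{dt}e^\xi)e^{-\xi}=\psi(\xi)\dot\xi$, where $\psi(\xi)=\sum_{k\ge0}\ad_\xi^k/(k+1)!$. If $\norm\xi_\tau\le\frac14$, then by \eqref{eq:banach} the operators $\psi(\xi)$, $\psi(\xi)^{-1}$ and $e^{\ad_\xi}$ have norm at most $2$. The first claim follows by solving $\dot\xi=\psi(\xi)^{-1}A$ with $\xi(0)=0$; the solution stays in the ball of radius $\frac15$.

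In the second claim, the first gives $\norm\chi_\tau\le\frac15$ for $\chi=\xi*\zeta$. When $\xi$ and $\zeta$ move along line segments,
\[
\psi(\chi)\dot\chi=\psi(\xi)\dot\xi+e^{\ad_\xi}\psi(\zeta)\dot\zeta,
\]
and the estimate follows by integration.
\end{proof}

Let $K_\tau$ be the set of all $\log\gamma(1)$, where $\gamma$ is a horizontal curve from $I$ with $\int\norm A_1\le\tau/40$. Since $\norm A_\tau=\norm A_1/\tau$ on $\dd$, the set $K_\tau$ lies in the ball $\norm\cdot_\tau\le\frac1{20}$. Let $\mathcal N(\tau,\delta)$ be the least number of sets of $\norm\cdot_\tau$-diameter at most $\delta$ that cover $K_\tau$. In particular, $\mathcal N(\tau,1)=1$.

\begin{lemma}[Doubling the scale]\label{lem:doubling}
For $\tau\le\frac12$, $\delta>0$ and every integer $k\ge0$,
\[
\log_2\mathcal N(2\tau,12\cdot2^{-k}\delta)\le2\log_2\mathcal N(\tau,\delta)+(k+3)N_k .
\]
\end{lemma}

\begin{proof}
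Cutting a curve in half shows that $K_{2\tau}\subseteq K_\tau*K_\tau$. By Lemma \ref{lem:bch}, $K_{2\tau}$ is covered by $\mathcal N(\tau,\delta)^2$ sets of $\norm\cdot_\tau$-diameter at most $12\delta$. The coordinate projection of each such set to $\dd^k$ lies in a ball of radius $12\delta$. By the usual volume argument, that ball is covered by at most $(1+2^{k+2})^{N_k}\le2^{(k+3)N_k}$ balls of radius $12\delta\,2^{-k-1}$. Subdivide each set accordingly.

Passing from $\norm\cdot_\tau$ to $\norm\cdot_{2\tau}$ multiplies the weight of $P$ by $2^{-w(P)}$. So for two points of one piece, the coordinates with $w\le k$ contribute at most $12\delta\,2^{-k-1}$ to their $\norm\cdot_{2\tau}$-distance. The same bound holds for the coordinates with $w>k$.
\end{proof}

\subsection{Targets with a large gap}

\begin{theorem}[Lower bound on the penalty]\label{thm:lower}
There is an absolute constant $C$ with the following property. Let $n\ge4$, let $\cS$ be a bracket-generating set of strings, and let $L\ge1$. Suppose that
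\begin{equation}\label{eq:qrange}
4^n\le q\le e^{-C(n+s\ln(nsN_1))}\,\Xi(L)^2 .
\end{equation}
Let $\xi$ be uniformly distributed in the ball $\{|\xi|\le q^{-1/2}\}$ of $\g$. Then $d_q(I,e^\xi)\le1$, while $d_\infty(I,e^\xi)>L$ with probability at least $1-2^{-N}$.
\end{theorem}

\begin{proof}
The first claim follows from $d_q\le\sqrt q\,d_1$. For the second, note that \eqref{eq:qrange} forces $L\le N$. Put
\[
m=\lceil40\sqrt{N_1}\,L\rceil,\qquad\Theta=\frac N{2nm(s+3)},\qquad k_j=\#\{k\ge1:2^jN_k\le\Theta\}\quad(1\le j\le2n).
\]
Then $k_j<s$ and $2^jN_{k_j}\le\Theta$. Start from $\mathcal N(2^{-2n},1)=1$, and apply Lemma \ref{lem:doubling} with $\tau=2^{-j}$ and $k=k_j$ for $j=2n,\dots,1$. With $\delta=12^{2n}2^{-\sum_jk_j}$, this gives
\[
\log_2\mathcal N(1,\delta)\le\sum_{j=1}^{2n}2^{j-1}(k_j+3)N_{k_j}\le\frac N{2m}.
\]
On $\dd$ we have $\norm A_1\le\sqrt{N_1}\,|A|$. Hence every $U$ with $d_\infty(I,U)\le L$ is a product of $m$ elements of $\exp K_1$. By bi-invariance of $d_1$, the set of these $U$ is covered by at most $2^{N/2}$ sets of $d_1$-diameter at most $m\delta$.

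Exchanging the order of summation and using $\Theta\le2^{2n}$, we find
\[
\sum_jk_j\ge\sum_{k=1}^{s}\Bigl[\Bigl(\log_2\frac\Theta{N_k}\Bigr)_+-1\Bigr]
\ge\log_2\Xi(L)-s\log_2\bigl(164\,n\sqrt{N_1}\,(s+3)\bigr).
\]
If $C$ is large enough, \eqref{eq:qrange} therefore gives $m\delta\sqrt q\le\frac16$.

On the ball $|\xi|\le q^{-1/2}$ we have $\norm\xi_\op\le2^{-n/2}\le\frac14$. There the exponential series gives
\[
|\xi-\xi'|\le2|e^\xi-e^{\xi'}|\le2d_1(e^\xi,e^{\xi'}).
\]
Each covering set thus meets the image of this ball in a set whose preimage has diameter at most $2m\delta$. The probability that $d_\infty(I,e^\xi)\le L$ is at most $2^{N/2}(2m\delta\sqrt q)^N\le2^{-N}$.
\end{proof}

\section{The penalty threshold}\label{sec:threshold}

From now on we work in the chain or in the $\ell$-local model. Subsections \ref{sec:span}--\ref{sec:blocks} contain the algebraic preparations. Subsection \ref{sec:main} states and proves the main theorem.

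\subsection{Spanning by conjugates}\label{sec:span}

\begin{lemma}\label{lem:cover}
Let $\Pi$ be a random orthogonal projector on $\R^d$ with $\E\,\Pi\succeq\beta I$, where $\beta>0$. Put $M=\lceil\beta^{-1}\ln(4d)\rceil$. There are values $\Pi_1,\dots,\Pi_M$ of $\Pi$ such that every $y\in\R^d$ can be written as $\sum_iy_i$, with $y_i$ in the range of $\Pi_i$ and $|y_i|\le2|y|$.
\end{lemma}

\begin{proof}
For every matrix $T$, we have $\E\norm{(I-\Pi)T}_{\mathrm{HS}}^2\le(1-\beta)\norm T_{\mathrm{HS}}^2$ in the Hilbert--Schmidt norm. So we can choose the $\Pi_i$ successively so that $T_0=I$ and $T_i=(I-\Pi_i)T_{i-1}$ satisfy $\norm{T_M}_{\mathrm{HS}}^2\le de^{-\beta M}\le\frac14$. Since $I-T_M=\sum_i\Pi_iT_{i-1}$, we may take $y_i=\Pi_iT_{i-1}(I-T_M)^{-1}y$.
\end{proof}

Our brackets will produce unwanted strings along with the intended ones. The next lemma removes them exactly.

\begin{lemma}\label{lem:clean}
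Let $\Omega$ be a set of strings, and let $V\subseteq\R^\Omega$ be a subspace invariant under a group $\Gamma$ of permutations of $\Omega$. Let $\cA$ be an orbit of $\Gamma$, and suppose that the coordinate projection of $V$ to $\R^{\cA}$ has dimension $\varrho\ge1$. Then
\[
\R^{\cA}\subseteq\sum_{i=1}^M\Ad_{\Sigma_i}V,\qquad M=\bigl\lceil4|\Omega|\varrho^{-1}\ln(4|\Omega|)\bigr\rceil,
\]
for suitable $\Sigma_i\in\{I,X,Y,Z\}^{\otimes n}$.
\end{lemma}

\begin{proof}
For $E\subseteq\Omega$, let $\rk E$ be the dimension of the projection of $V$ to $\R^E$. Put $\alpha=\varrho/(2|\Omega|)$. The function $\rk E-\alpha|E|$ is submodular, so the union $E_0$ of its minimisers is a minimiser. This set is $\Gamma$-invariant. Comparison with the empty set gives $\rk E_0\le\alpha|E_0|<\varrho$. Hence $E_0$ does not contain the orbit $\cA$, and so is disjoint from it.

Let $\Omega'=\Omega\setminus E_0$ and $V'=V\cap\R^{\Omega'}$. For $E\subseteq\Omega'$, the projection of $V'$ to $\R^E$ has dimension
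\begin{equation}\label{eq:spread}
\rk(E\cup E_0)-\rk E_0\ge\alpha|E|.
\end{equation}
Let the columns of a matrix $G$ be a basis of $V'$. For $t\in[0,\infty)^{\Omega'}$ put
\[
\Phi(t)=\ln\det\bigl(G^{\mathsf T}\operatorname{diag}(e^{t_P})\,G\bigr)-\frac\alpha2\sum_Pt_P.
\]
Choose a maximal independent set $\mathcal B$ of rows of $G$ greedily, in decreasing order of $t_P$. By \eqref{eq:spread}, $\mathcal B$ contains at least a fraction $\alpha$ of each set $\{P:t_P>v\}$. Integrating over $v\ge0$ gives $\sum_{P\in\mathcal B}t_P\ge\alpha\sum_Pt_P$. By the Cauchy--Binet formula, $\Phi(t)\ge\frac\alpha2\sum_Pt_P-\text{const}$. Therefore $\Phi$ attains its minimum, and at a minimiser all its partial derivatives are nonnegative.

The $t_P$-derivative of the log-determinant is the $P$th diagonal entry of the orthogonal projector onto $\operatorname{diag}(e^{t_P/2})V'$. At a minimiser, all these entries are thus at least $\alpha/2$. By \eqref{eq:twirl} and Lemma \ref{lem:cover}, $M$ conjugates of this rescaled space span $\R^{\Omega'}$. The rescaling commutes with every $\Ad_\Sigma$, so the same conjugates of $V'$ span $\R^{\Omega'}\supseteq\R^{\cA}$.
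\end{proof}

\subsection{Words and ladders}

A \emph{word} with $p$ letters is a curve
\[
u(t)=e^{t\zeta_p}\cdots e^{t\zeta_1},\qquad\zeta_i\in\{\pm e_Q:Q\in\cS\}.
\]
It satisfies $d_\infty(I,u(t))\le p|t|$. For $b\ge1$ set
\begin{equation}\label{eq:R}
R_{u,b}=\frac{d^b}{dt^b}\Big|_{t=0}\Ad_{u(t)}
=\sum_{b_1+\dots+b_p=b}\frac{b!}{b_1!\cdots b_p!}\,\ad_{\zeta_p}^{b_p}\cdots\ad_{\zeta_1}^{b_1}.
\end{equation}
This is an integer matrix of norm at most $(2p)^b$, and it raises heights by at most $b$. Let $\pi_k$ be the coordinate projection onto the strings of height exactly $k$.

\begin{definition}
Let $\cA$ and $\cA'$ be nonempty sets of strings of constant heights $k$ and $k+b$. A \emph{link} from $\cA$ to $\cA'$ of \emph{multiplicity} $M$ is a family of words $u_1,\dots,u_M$, each with at most $2n$ letters, such that
\[
\R^{\cA'}\subseteq\sum_{i=1}^M\pi_{k+b}R_{u_i,b}\,\R^{\cA}.
\]
Its \emph{rise} is $b$, and its \emph{waste} is $\bigl(\ln(M|\cA|/|\cA'|)\bigr)_+$. A \emph{ladder} is a sequence $\cA_0,\dots,\cA_J$ joined by links, in which $\cA_0$ consists of one-qubit strings. We write $k_j$ for the height of $\cA_j$, and $b_j$ and $M_j$ for the rise and multiplicity of the link ending at $\cA_j$.
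\end{definition}

\begin{lemma}[Interpolation]\label{lem:interp}
Let $u$ be a word with at most $p$ letters, and let $0<\tau\le1/(2p+1)$. Both $R_{u,b}$ and $\Ad_{u(\pi/4)}$ are real linear combinations of the operators $\Ad_{u(i\tau)}$, $i=0,\dots,2p$. The coefficients are bounded by $b!\,(8p+4)^{2p}\tau^{-b}$ in the first case and by $(2/\tau)^{2p}$ in the second.
\end{lemma}

\begin{proof}
By \eqref{eq:bracket}, $\Ad_{u(t)}$ is a trigonometric polynomial in $2t$ of degree at most $p$. Hence
\[
\Ad_{u(t)}=\sum_{i=0}^{2p}f_i(t)\Ad_{u(i\tau)},\qquad f_i(t)=\prod_{i'\ne i}\frac{\sin(t-i'\tau)}{\sin((i-i')\tau)}.
\]
Each denominator has modulus at least $\tau/2$, which gives the second bound. For complex $|t|\le\tau$, each numerator has modulus at most $2(2p+1)\tau$. Cauchy's estimate then gives the first bound.
\end{proof}

\begin{lemma}[Mixing]\label{lem:mix}
There is a random word $u$ with at most $C_0n$ letters, $C_0$ an absolute constant, with the following property. For every subspace $E\subseteq\g$, the orthogonal projector $\Pi$ onto $\Ad_{u(\pi/4)}E$ satisfies
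\[
\E\,\Pi\succeq\frac{\dim E}{144\,n^24^n}\,I.
\]
\end{lemma}

\begin{proof}
We use three kinds of gate: the $24$ one-qubit Clifford gates, the swap of adjacent sites, and the controlled-$\sigma$ gate on adjacent sites, with $\sigma\in\{I,X,Y,Z\}$. Up to a phase, each is a product of boundedly many factors $\exp(\pm\frac\pi4e_Q)$ with $Q\in\cS$. Indeed, the last two are proportional to $\exp(\frac{i\pi}4(XX+YY+ZZ))$ and $\exp(\frac{i\pi}4(I-Z)\otimes(I-\sigma))$. Conjugation by these gates permutes the strings up to sign. If the control letter is $X$ or $Y$, conjugation by controlled-$\sigma$ keeps it in $\{X,Y\}$ and multiplies the target letter by $\sigma$, up to a phase.

Consider the following circuits. Choose a site, swap it to position $1$, and apply a one-qubit Clifford gate to it. Sweep it to position $n$, applying a controlled-$\sigma_i$ gate to each other site just before passing it. Apply another one-qubit Clifford gate to it, and swap it to a chosen position. There are $24^2n^24^{n-1}=144\,n^24^n$ such circuits, each with $O(n)$ gates. For any strings $P$ and $P'$, one of them carries $P$ to $\pm P'$: start at an occupied site of $P$, end at an occupied site of $P'$, and choose the $\sigma_i$ to produce the remaining letters.

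Let $u(\pi/4)$ be, up to a phase, a uniformly random $\Sigma$ followed by a uniformly random circuit of this form. By \eqref{eq:twirl}, averaging over $\Sigma$ turns the projector onto $E$ into a nonnegative diagonal matrix of trace $\dim E$. The circuits then move each diagonal entry to each position at least once.
\end{proof}

\subsection{Blocks}\label{sec:blocks}

Fix a large integer $B$. In each model we define a finite set $W$ of block states, a height $h$ on $W$, and a set of \emph{moves} $(a,a')$ with $h(a')=h(a)+1$.

\emph{The chain.} Take $m=\lfloor(n-1)/(B+1)\rfloor$ consecutive blocks, starting at the left end, each with sites $0,\dots,B$. Let
\[
W=\{X,Y\}\times\{I,X,Y,Z\}^B,\qquad h(a)=B+1+\#\{i:a_i=I\}.
\]
A \emph{block string} has a state of $W$ in each block, then one \emph{end site} with any letter other than $I$, and then only letters $I$. A \emph{generator} is a string $Q$ of weight two on adjacent sites of a block, whose letter at site $0$ is $I$ or $Z$. Its moves are the pairs $(a,a')$ such that $a$ anticommutes with $Q$, $a'\propto Qa$ and $h(a')=h(a)+1$.

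\emph{The $\ell$-local model.} Take one control site and $m=\lfloor(n-1)/B\rfloor$ blocks of $B$ sites. Let $W$ consist of the $a\in\{I,X,Y,Z\}^B$ whose weight is divisible by $\ell-1$, and let $h(a)=|a|/(\ell-1)$. A block string has a state of $W$ in each block and the letter $I$ on the unused sites. Its control letter is $X$ if the sum of the heights of its blocks is even, and $Y$ otherwise. A generator is $Q=Z\otimes\sigma$, with $Z$ on the control site and $\sigma$ of weight $\ell-1$ in a block. Its moves are the pairs $(a,\sigma a)$ with $a$ and $\sigma$ of disjoint support.

In both models, the height of a block string is the sum of the heights of its blocks. The moves of a given generator are pairwise disjoint. Bracketing a block string with a generator placed in some block raises its height by one exactly when it performs one of these moves in that block.

We divide the blocks into consecutive \emph{segments}. The \emph{type} of a segment records how many of its blocks are in each state. A \emph{class} is the set of block strings with prescribed types in all segments. The classes are the orbits of the group $\Gamma$ that permutes the blocks within each segment and, in the chain, permutes the three letters of the end site.

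\begin{lemma}\label{lem:link}
Let $\cA$ be a class of height $k$, and let $(a,a')$ be a move. Let $\cA'$ be the class obtained by changing $b$ blocks of one segment from $a$ to $a'$. Let $\Omega$ be the set of block strings of height $k+b$ that have the same types as $\cA$ in all other segments. Then there is a link from $\cA$ to $\cA'$ of multiplicity at most
\[
\frac{Cn\,|\Omega|}{\min(|\cA|,|\cA'|)},
\]
where $C$ is an absolute constant.
\end{lemma}

\begin{proof}
Let $Q$ be a generator of the move, and let $Q^{(i)}$ be its copy in the $i$th block of the segment. These copies commute, so the word $u(t)=\prod_i\exp(te_{Q^{(i)}})$ has $R_{u,b}=(\sum_i\ad_{e_{Q^{(i)}}})^b$. In
\[
V=\pi_{k+b}R_{u,b}\,\R^{\cA},
\]
only those terms survive in which all $b$ brackets perform moves. So $V\subseteq\R^\Omega$, and $V$ is $\Gamma$-invariant.

Since the moves of $Q$ are disjoint, a term lands in $\cA'$ only if all its moves equal $(a,a')$. The matrix of $R_{u,b}$ from $\R^{\cA}$ to $\R^{\cA'}$ therefore has the entry $\pm2^bb!$ when the target arises from the source by changing $b$ blocks of the segment from $a$ to $a'$, and zero otherwise. The sign is the same throughout. It depends only on $Q$, $a$ and $b$ in the chain, and only on $k$ and $b$ in the $\ell$-local model.

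Suppose that in $\cA$ the segment has $v$ blocks in state $a$ or $a'$, of which $i$ are in state $a'$. Then this matrix is a multiple of a direct sum of copies of the inclusion matrix between the $i$-subsets and the $(i+b)$-subsets of a $v$-set. Such inclusion matrices have full rank over $\R$, by Gottlieb's theorem \cite{Gottlieb}. Hence the projection of $V$ to $\R^{\cA'}$ has dimension $\min(|\cA|,|\cA'|)$, and Lemma \ref{lem:clean} applies. Finally, $\Sigma u\Sigma$ is again a word, and $\Ad_\Sigma V=\pi_{k+b}R_{\Sigma u\Sigma,b}\,\R^{\cA}$.
\end{proof}

To keep the waste small, the types must stay close to the distributions of greatest entropy at a given mean height. These are
\[
\mu_z(a)=\frac{z^{h(a)}}{\mathcal Z(z)},\qquad\mathcal Z(z)=\sum_{a\in W}z^{h(a)}.
\]
In the chain there is an obstacle, since no move can empty an occupied site whose neighbours are both empty. A one-sided constraint of this kind defines the East model \cite{JE}. The next lemma shows that the obstacle can be avoided, because under $\mu_z$ with $z\le1$ a site is empty with probability at most $\frac14$.

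\begin{lemma}[Monotone transport]\label{lem:flow}
In both models, for $0<z<z'\le1$ there are numbers $c(a,a')\ge0$, indexed by the moves, such that
\[
\mu_{z'}-\mu_z=\sum_{(a,a')}c(a,a')\,(\mathbf 1_{a'}-\mathbf 1_a).
\]
\end{lemma}

\begin{proof}
By Farkas' lemma, it suffices to show that $\E_{\mu_z}f$ is nondecreasing in $z$ whenever $f:W\to\R$ is nondecreasing along moves.

In the $\ell$-local model, a uniformly random move from a uniformly random state of height $i$ gives a uniformly random state of height $i+1$, provided such states exist. So the average of $f$ over the states of height $i$ is nondecreasing in $i$. The law of $h$ under $\mu_z$ is stochastically increasing in $z$, and the claim follows.

In the chain, let $\omega\in\{0,1\}^{B+1}$ record the occupied sites of a block, so that $\omega_0=1$. Under $\mu_z$, the other sites are independently empty with probability $\theta=z/(3+z)\le\frac14$. Given $\omega$, the letters are uniform. Let $\bar f(\omega)$ be the average of $f$ over the letters.

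The function $\bar f$ is nondecreasing under the replacement $11\to10$ at any sites $i,i+1$. To see this, apply the generator $\sigma\otimes a_{i+1}$, where $\sigma$ is a uniformly random letter anticommuting with $a_i$, or $\sigma=Z$ if $i=0$. This move carries uniform letters to uniform letters.

For $i\ge1$ with $\omega_i=1$, let $\nabla(\omega,i)$ be the change in $\bar f$ when site $i$ is emptied. Then
\begin{equation}\label{eq:russo}
(1-\theta)\,\frac d{d\theta}\E\bar f=\sum_{(\omega,i)}\mathbb P(\omega)\,\nabla(\omega,i).
\end{equation}
Call $(\omega,i)$ \emph{good} if $\omega_{i-1}=1$; in that case $\nabla(\omega,i)\ge0$. Any other pair has the form $\omega=\alpha\,1\,0^v\,1\,\beta$ with $v\ge1$, where the last displayed $1$ is at site $i$. For $0\le j\le v$ put $\omega^j=\alpha\,1^{j+1}0^{v-j}\,1\,\beta$, and let $i_j$ be the last site of the displayed run $1^{j+1}$. The pairs $(\omega^j,i_j)$ with $j\ge1$ are good. Emptying sites from right to left shows that $\bar f(\alpha\,1\,0^{v+1}\beta)\ge\bar f(\omega^v)$. Hence
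\[
\nabla(\omega,i)\ge\bar f(\omega^v)-\bar f(\omega^0)=-\sum_{j=1}^v\nabla(\omega^j,i_j).
\]
Moreover, $\mathbb P(\omega)=\bigl(\frac\theta{1-\theta}\bigr)^j\,\mathbb P(\omega^j)\le3^{-j}\,\mathbb P(\omega^j)$.

The triple $(\omega^j,i_j,j)$ determines $(\omega,i)$: empty the $j$ sites ending at $i_j$, and let $i$ be the next occupied site. The right-hand side of \eqref{eq:russo} is therefore at least $1-\sum_{j\ge1}3^{-j}=\frac12$ times the sum over the good pairs, which is nonnegative.
\end{proof}

\subsection{The threshold for penalised geodesics}\label{sec:main}

We now state the main theorem. Its proof rests on Theorem \ref{thm:lower} and on two propositions.

\begin{theorem}[Penalty threshold]\label{thm:main}
Consider the chain, or the $\ell$-local model with $\ell\ge2$ fixed, and let $\kappa_*$ be as in Lemma \ref{lem:constant}. Let $q_n\ge1$ satisfy $n^{-2}\ln q_n\to\kappa\in(0,\infty)$.
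\begin{enumerate}
\item[\textup{(i)}] Suppose $\kappa<\kappa_*$, and let $\lambda\in(0,\ln4)$ be the solution of $2S(\lambda)=\kappa$. Then
\[
\Delta_n(q_n)=e^{(\lambda+o(1))n}.
\]
Moreover, there are targets $U_n$ with $d_{q_n}(I,U_n)\le1$ and $d_\infty(I,U_n)=e^{(\lambda+o(1))n}$.
\item[\textup{(ii)}] Suppose $\kappa>\kappa_*$. There is $c>0$ such that $\Delta_n(q_n)\le e^{-cn}$ for all large $n$. More precisely, for every target $U$ and every optimal control $A$ of \eqref{eq:soft}, the trajectory of $A^\parallel$ can be continued to $U$ by a horizontal arc of length at most $e^{-cn}$.
\end{enumerate}
Furthermore, the product \eqref{eq:qstar} satisfies $q_*=e^{(\kappa_*+o(1))n^2}$.
\end{theorem}

The first proposition constructs ladders with little waste, whose rungs are nearly as large as Lemma \ref{lem:height}(iii) allows.

\begin{proposition}\label{prop:ladder}
Let $0<\eps<1$. For all large $n$ there is a ladder $\cA_0,\dots,\cA_J$, with $J$ bounded independently of $n$, such that
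\begin{enumerate}
\item[\textup{(a)}] every rise is at most $\eps n$;
\item[\textup{(b)}] the total waste is at most $\eps n$;
\item[\textup{(c)}] $\ln|\cA_j|\ge n(H(k_j/n)-\eps)$ for all $j$, and $\ln|\cA_J|\ge n(\ln4-\eps)$.
\end{enumerate}
\end{proposition}

\begin{proof}
We first reach a class with types close to $\mu_{z_0}$, and then follow $\mu_z$ up to $z=z_1$. Choose $z_1<1$ with $F(z_1)\ge\ln4-\eps/4$. In the chain, take $z_0=(\sqrt{13}-3)/2$. In the $\ell$-local model, $z_0>0$ will be chosen small.

In the chain, $\mathcal Z(z)=2z(3z+z^2)^B$. In the $\ell$-local model, each term of the binomial expansion of $e^{BF(z)}$ is at most $3B$ times the previous one, so $\mathcal Z(z)\ge e^{BF(z)}/\bigl((\ell-1)(3B)^{\ell-2}\bigr)$. We can therefore fix $B$ so that, for large $n$,
\begin{equation}\label{eq:Z}
m\ln\mathcal Z(z)\ge nF(z)-\eps n/4.
\end{equation}
This holds for all $z\in[z_0,1]$ in the chain, and for all $z\in(0,1]$ in the $\ell$-local model.

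We use two standard estimates \cite[Section 11.1]{CT}. The sequences in $W^{m'}$ with empirical distribution $\nu$ number $\exp(m'\operatorname{Ent}(\nu)+O(\ln m'))$, where $\operatorname{Ent}$ is the Shannon entropy. Their probability under $\mu^{\otimes m'}$ is $\exp(-m'\operatorname{KL}(\nu\|\mu)+O(\ln m'))$, where $\operatorname{KL}$ is the relative entropy. We also use
\begin{equation}\label{eq:ent}
\operatorname{Ent}(\mu_z)=\ln\mathcal Z(z)-(\E_{\mu_z}h)\ln z.
\end{equation}

\emph{First phase, chain.} Use $\lceil3/\eps\rceil$ segments of nearly equal size. For a segment of $m'$ blocks, prescribe a type $m'\mu_{z_0}+O(1)$. Let $\cA_j$ consist of the strings that have the prescribed types in the first $j$ segments, then one arbitrary letter other than $I$, and then only letters $I$. Thus $\cA_0$ consists of three one-qubit strings, and the last of these sets is a class.

A member of $\cA_j$ consists of a prefix, on the first $j-1$ segments, and a suffix $P$ with $\phi(P)=b_j$. For each possible suffix, form the word with letters $e_{Q_1},\dots,e_{Q_{b_j}}$ given by Lemma \ref{lem:height}(ii). In \eqref{eq:R}, every term other than the one with all exponents equal to one contains a diagonal factor $\ad_{e_Q}^2$. Such terms raise the height by less than $b_j$, and $\pi_{k_j}$ removes them. The remaining term maps each prefix followed by $P_0$ to a nonzero multiple of that prefix followed by $P$.

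This is a link of multiplicity $3|\cA_j|/|\cA_{j-1}|$. Its waste is $\ln3$, and its rise is at most $\eps n$. Since $F(z_0)=0$, the estimates \eqref{eq:Z} and \eqref{eq:ent} give
\[
\ln|\cA_j|\ge-k_j\ln z_0-\eps n/2\ge nH(k_j/n)-\eps n/2 .
\]

\emph{First phase, $\ell$-local model.} Use one segment, and let $\cA_0$ be the class in which all blocks are empty. Fix a type $m\mu_{z_0}+O(1)$. Every state can be reached from the empty state by at most $B$ moves. Treating the states one at a time, we reach the chosen type by at most $B|W|$ links from Lemma \ref{lem:link}.

All heights in this phase are at most $m\,\E_{\mu_{z_0}}h+O(1)$, and $\E_{\mu_{z_0}}h\to0$ as $z_0\to0$. By Lemma \ref{lem:height}(iii), all the sets $\cA$ and $\Omega$ that occur have at most $e^{\eps'n}$ elements for large $n$, where $\eps'\to0$ as $z_0\to0$. Each link has waste at most $2\eps'n+O(\ln n)$. We fix $z_0$ so small that the total waste of this phase is at most $\eps n/2$, the rises are at most $\eps n$, and $H(k_j/n)\le\eps$ throughout. Then the first inequality of (c) holds trivially in this phase.

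\emph{Second phase, both models.} Divide $[z_0,z_1]$ into equal intervals of a small length $\delta$. The constants in $O(\delta)$ and $O(\delta^2)$ below may depend on the earlier choices, but not on $\delta$ or $n$. For each interval $[z,z']$, take the numbers $c(a,a')$ of Lemma \ref{lem:flow}. Their sum is $\E_{\mu_{z'}}h-\E_{\mu_z}h=O(\delta)$.

Treat the intervals in increasing order. For each segment, of $m'$ blocks say, and each move $(a,a')$, change $\lfloor m'c(a,a')\rfloor$ blocks from $a$ to $a'$ by Lemma \ref{lem:link}, omitting empty steps. The number of links and the accumulated rounding errors are bounded independently of $n$. So while $[z,z']$ is being treated, the empirical distribution of every segment is within $O(\delta)$ of $\mu_z$. For small $\delta$ there are therefore always enough blocks in state $a$, and (a) holds.

Since $\mu_z(a')=z\mu_z(a)\le z_1\mu_z(a)$, for small $\delta$ the state $a'$ is still rarer than $a$ after the step. Hence $|\cA'|\ge|\cA|$, and the waste of the link is at most $\ln(|\Omega|/|\cA'|)+O(\ln n)$. The measure $\mu_z^{\otimes m'}$ is constant on sequences of a given total height. So $|\cA'|/|\Omega|$ is at least the $\mu_z^{\otimes m'}$-probability of the new type, which is $\exp(-O(\delta^2)m'-O(\ln n))$. There are at most $1/\delta$ intervals, so the total waste of this phase is $O(\delta)n+o(n)$. For small $\delta$ we obtain (b).

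Finally, for small $\delta$, \eqref{eq:Z} and \eqref{eq:ent} show that a class $\cA$ of height $k$ met during $[z,z']$ satisfies
\[
\ln|\cA|\ge m\ln\mathcal Z(z')-k\ln z'-O(\delta)n-o(n)\ge nF(z')-k\ln z'-\eps n/2 .
\]
By the definition of $H$, this gives the first inequality of (c). For the last class, $z'=z_1$ gives the second.
\end{proof}

The second proposition turns ladders into horizontal curves. Let $r_n(L)$ be the largest $r\le1$ such that $d_1(I,U)\le r$ implies $d_\infty(I,U)\le L$.

\begin{proposition}\label{prop:inradius}
There is an absolute constant $C_1$ such that, for every fixed $\lambda\in\R$,
\[
-\ln r_n(e^{\lambda n})\le\bigl(S(\lambda_+)+C_1\lambda_-+o(1)\bigr)n^2 .
\]
\end{proposition}

\begin{proof}
Fix $0<\eps<1$, put $L=e^{\lambda n}$, and take the ladder of Proposition \ref{prop:ladder}. Implied constants may depend on $\eps$, $\lambda$ and the model. By (b) and (c),
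\begin{equation}\label{eq:mult}
M_j\cdots M_J\le e^{\eps n}\frac{|\cA_J|}{|\cA_{j-1}|}\le\exp\Bigl(n\bigl(\ln4-H(k_{j-1}/n)+2\eps\bigr)\Bigr).
\end{equation}

\emph{From rank to singular values.} Let $T$ be the matrix whose columns are the vectors
\begin{equation}\label{eq:columns}
R_{u_J,b_J}\cdots R_{u_1,b_1}e_P,
\end{equation}
where $P\in\cA_0$ and $u_j$ ranges over the words of the $j$th link. On vectors of height at most $k_{j-1}$, we have $\pi_{k_j}R_{u_j,b_j}=\pi_{k_j}R_{u_j,b_j}\pi_{k_{j-1}}$. By induction, the range of $\pi_{k_J}T$ contains $\R^{\cA_J}$. So $T$ has rank $\varrho\ge|\cA_J|$.

The matrix $T$ has integer entries. It has $e^{O(n)}$ columns, each of norm at most $(4n)^{2n}$, so $1\le\norm T\le n^{O(n)}$. The product of the squares of its nonzero singular values is the sum of the squares of its $\varrho\times\varrho$ minors, which is at least $1$. Hence at least $\varrho/2$ singular values are at least $1/\norm T$. We obtain a subspace $E$ with $\dim E\ge\frac124^ne^{-\eps n}$, in which every unit vector is a combination of the vectors \eqref{eq:columns} with coefficients of $\ell^1$-norm $n^{O(n)}$.

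By Lemmas \ref{lem:mix} and \ref{lem:cover}, there are $M_*\le e^{2\eps n}$ words $u_*$, each with at most $C_0n$ letters, with the following property. Every unit vector of $\g$ is a combination of the vectors
\begin{equation}\label{eq:columns2}
\Ad_{u_*(\pi/4)}R_{u_J,b_J}\cdots R_{u_1,b_1}e_P
\end{equation}
with coefficients of $\ell^1$-norm $n^{O(n)}$.

\emph{Choice of scales.} Put
\[
\tau_*=e^{-3\eps n}\min(1,L),\qquad\tau_j=e^{-3\eps n}\min\Bigl(1,\frac L{M_j\cdots M_J}\Bigr).
\]
Apply Lemma \ref{lem:interp} to each factor of \eqref{eq:columns2} at the corresponding scale. Doing this for each basis vector of $\g$ and extending linearly, we obtain
\begin{equation}\label{eq:linear}
y=\sum_\alpha a_\alpha(y)\Ad_{V_\alpha}e_{P_\alpha},\qquad\sum_\alpha|a_\alpha(y)|\le\Lambda|y|\qquad(y\in\g).
\end{equation}
Here the $a_\alpha$ are linear, the index is $\alpha=(u_*,i_*,u_J,i_J,\dots,u_1,i_1,P_\alpha)$, and
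\[
V_\alpha=u_*(i_*\tau_*)\,u_J(i_J\tau_J)\cdots u_1(i_1\tau_1),\qquad
\Lambda=n^{O(n)}\,\tau_*^{-2C_0n}\prod_j\tau_j^{-b_j}.
\]
By \eqref{eq:mult},
\[
\ln(1/\tau_j)\le n\Bigl(5\eps+\lambda_-+\bigl(\ln4-H(k_{j-1}/n)-\lambda_+\bigr)_+\Bigr).
\]
We have $\sum_jb_j\le2n$. The last term gives a Riemann sum, of mesh at most $\eps$, for a monotone function with values in $[0,\ln4]$. Therefore, for an absolute constant $C_1$ and large $n$,
\begin{equation}\label{eq:Lambda}
\ln\Lambda\le\bigl(S(\lambda_+)+C_1\lambda_-+C_1\eps\bigr)n^2 .
\end{equation}

\emph{The horizontal curve.} For $|y|\le1/\Lambda$ define
\[
\Psi_y(\eta)=\prod_\alpha V_\alpha\exp\bigl(\eta\,a_\alpha(y)e_{P_\alpha}\bigr)V_\alpha^{-1},
\]
with the indices in lexicographic order. The indices are the leaves of a tree. After adjacent inverse factors are cancelled, each node of this tree contributes its factor $u_j(i_j\tau_j)$ once and the inverse once.

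At level $j$ there are at most $n^{O(1)}M_*M_J\cdots M_j$ nodes, since $J$ is bounded. Each contributes length $n^{O(1)}\tau_j$. The top level contributes length $n^{O(1)}M_*\tau_*$. Also $\sum_\alpha|a_\alpha(y)|\le1$. Hence, for real $\eta$,
\begin{equation}\label{eq:length}
d_\infty\bigl(I,\Psi_y(\eta)\bigr)\le n^{O(1)}e^{-\eps n}L+|\eta| .
\end{equation}

\emph{Removing the nonlinear terms.} By \eqref{eq:linear}, $\Psi_y'(0)=y$ and $\norm y_\op\le1$. So $G_2(\eta)=\Psi_y(\eta)e^{-\eta y}$ is an entire function equal to $I+O(\eta^2)$, and $\norm{G_2^{\pm1}}_\op\le e^2$ on the complex unit disc. Define
\[
G_{k+1}(\eta)=G_k(\eta)^{-1}\,G_k(2^{-1/k}\eta)^2 .
\]
The terms of order $k$ cancel, so $G_k=I+O(\eta^k)$ for every $k$. Fix an integer $K\ge2$. By the Schwarz lemma, $\norm{G_K(\eta)-I}_\op\le C_K|\eta|^K$ for $|\eta|\le1$, where $C_K$ depends only on $K$.

The function $G_K$ is a product of $3^{K-2}$ factors $G_2(c_i\eta)^{s_i}$, with $0<c_i\le1$ and $s_i=\pm1$. These satisfy
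\[
\bar c:=\sum_is_ic_i=\prod_{k=2}^{K-1}\bigl(2^{1-1/k}-1\bigr)>0 .
\]
Let $\widehat\Psi(y)$ be the same product with $\Psi_y$ in place of $G_2$. This inserts the factors $e^{s_ic_i\eta y}$ between factors that are all $I+O(\eta)$. Expanding in the inserted factors gives, for small $\eta>0$,
\[
\norm{\log\widehat\Psi(y)-\bar c\,\eta y}_\op\le C_K'\bigl(\eta^2\norm y_\op+\eta^K\bigr).
\]

Take $\eta=e^{-\eps n^2}$. By \eqref{eq:Lambda}, we can fix $K$ independently of $n$ so that $\Lambda\eta^{K-1}\to0$. For large $n$, the trace of $\log\widehat\Psi(y)$ lies in $2\pi i\mathbb Z$ and is small, so $\log\widehat\Psi(y)\in\g$. Since $\norm y_\op\le2^{n/2}/\Lambda$, the continuous map $y\mapsto(\bar c\eta)^{-1}\log\widehat\Psi(y)$ moves each point of the ball $|y|\le1/\Lambda$ by at most $1/(2\Lambda)$. By Brouwer's theorem, its image contains the ball of radius $1/(2\Lambda)$.

By \eqref{eq:length}, $d_\infty(I,\widehat\Psi(y))\le L$ for large $n$. Hence $r_n(L)\ge\bar c\eta/(2\Lambda)$. Now use \eqref{eq:Lambda} and let $\eps\to0$.
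\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We start with the lower bound in (i). For $0\le\lambda'<\lambda$, Lemma \ref{lem:height}(iii) and a Riemann sum give
\begin{equation}\label{eq:Xi}
\ln\Xi(e^{\lambda'n})\ge\bigl(S(\lambda')-o(1)\bigr)n^2 .
\end{equation}
Since $s\le2n$ and $N_1\le n^{O(1)}$, the error factor in \eqref{eq:qrange} is $e^{-O(n\ln n)}$. As $0<\kappa<2S(\lambda')$, Theorem \ref{thm:lower} applies for large $n$. It gives targets with $d_{q_n}\le1$ and $d_\infty>e^{\lambda'n}$. Now let $\lambda'$ increase to $\lambda$.

For the upper bounds, we first bound the diameter. The $d_1$-diameter of $SU(2^n)$ is bounded independently of $n$, because every element has a traceless logarithm of operator norm at most $3\pi$. Since $S(\ln4)=0$, Proposition \ref{prop:inradius} gives $r_n(4^n)\ge e^{-o(n^2)}$. Subdividing a $d_1$-geodesic shows that the $d_\infty$-diameter is at most $e^{o(n^2)}$.

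Let $A$ be an optimal control of \eqref{eq:soft} with $q=q_n$, and let $\gamma$ be its trajectory. Let $\tilde\gamma$ be the trajectory of $A^\parallel$, and put $\tilde U=\tilde\gamma(1)$. The curve $\tilde\gamma$ is horizontal, of length at most $d_{q_n}(I,U)$. The curve $\tilde\gamma^{-1}\gamma$ has $d_1$-speed $|A^\perp|$, so
\[
d_1(\tilde U,U)\le\int_0^1|A^\perp|\,dt\le\frac{d_{q_n}(I,U)}{\sqrt{q_n}}\le e^{-(\kappa/2-o(1))n^2}
\]
uniformly in $U$. Suppose that $\lambda''\in\R$ satisfies
\[
2S(\lambda''_+)+2C_1\lambda''_-<\kappa.
\]
Then Proposition \ref{prop:inradius} and right-invariance give $d_\infty(\tilde U,U)\le e^{\lambda''n}$ for large $n$. Hence $\Delta_n(q_n)\le e^{\lambda''n}$. In case (i), every $\lambda''>\lambda$ is allowed. In case (ii), $\lambda''=-c$ is allowed for small $c>0$.

Finally, \eqref{eq:Xi} with $\lambda'=0$ gives $q_*\ge e^{(\kappa_*-o(1))n^2}$. Suppose that $\limsup n^{-2}\ln q_*>\kappa'>\kappa_*$ for some $\kappa'$. Since $\Xi(2)\ge2^{-s}\Xi(1)$, Theorem \ref{thm:lower} with $L=2$ would give $\Delta_n(e^{\kappa'n^2})\ge1$ for infinitely many $n$. This contradicts (ii).
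\end{proof}

\subsection{Smaller penalties, other graphs and drift}

\begin{corollary}\label{cor:graphs}
Suppose that $\cS$ contains the strings of the chain and is contained in the two-local model. This includes nearest-neighbour interactions on a rectangular grid of any dimension, numbered along a Hamiltonian path.
\begin{enumerate}
\item[\textup{(i)}] If $q_n=e^{o(n^2)}$, there are targets with $d_{q_n}\le1$ and $d_\infty\ge4^{n-o(n)}$.
\item[\textup{(ii)}] The gap $\Delta_n(e^{\kappa n^2})$ is exponentially large for $0<\kappa<\ln4-\frac34$. It is exponentially small when $\kappa$ exceeds the constant $\kappa_*\approx1.611$ of the chain.
\end{enumerate}
\end{corollary}

\begin{proof}
Enlarging $\cS$ decreases $d_\infty$. The targets of Theorem \ref{thm:lower} for the two-local model satisfy $d_1\le q^{-1/2}$. So they have penalised distance at most $1$ for every $\cS$ and every penalty up to $q$. This gives the lower bounds; for (i), note that $\lambda\to\ln4$ as $\kappa\to0$ in Theorem \ref{thm:main}(i). The proof of the upper bound uses only lower bounds on $r_n$, and those for the chain remain valid when $\cS$ is enlarged.
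\end{proof}

\begin{remark}
For the targets in Theorem \ref{thm:main}(i), optimal penalised controls satisfy $\int|A^\perp|^2\le1/q_n=e^{-(\kappa+o(1))n^2}$. So even a constraint violation this small does not show that the penalised value is close to the constrained one.
\end{remark}

\begin{remark}
In both models, $\dd$ is normalised by any one-local drift $A_d$. The interaction picture of \cite[Section 4]{LWAM} identifies the hard and soft problems with this drift and target $U$ with \eqref{eq:hard} and \eqref{eq:soft} for the target $e^{-A_d}U$. The threshold is therefore unchanged by such a drift.
\end{remark}

Three questions remain open. We have not determined the constant for grids of dimension two or more, where Corollary \ref{cor:graphs} gives only two-sided bounds. We have not estimated the $o(n^2)$ width of the transition. Finally, Theorem \ref{thm:main}(ii) produces a feasible curve of nearly optimal length; it does not show that a penalised geodesic is close to an exact minimiser.

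\end{document}
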